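# Optimal Finite-Time Inverse Thermodynamic Uncertainty Relations: How Hidden Dissipation Enters Locally Observed Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the inverse thermodynamic uncertainty relation of Bebon and Godec, which involves only the locally observed dissipation, can be improved at finite times. The setting is smooth, geometrically ergodic overdamped dynamics with additive noise and smooth, compactly supported observables. We prove their conjectured time-dependent refinement with a smaller factor, and show that it fails if the global peak dissipation in that factor is replaced by the observed one. We find the best factor depending only on the ratio of observation time to relaxation time. For short trajectories it tends to 1/2, not to 0. We then determine, up to universal constants, the largest steady-state excess variance compatible with a given time, spectral gap, observed dissipation and total dissipation. If only the observed entropy production is constrained and it is small, the worst case grows as its power 2/3. We find the exact leading constant when the dimension is unrestricted. The examples hide a fast resonant flow outside the observation window. Finally, we prove a gap-free concentration inequality in which the dissipative correction to the variance proxy has the optimal order.

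---

The fluctuations of a time-averaged current $\overline J_t=t^{-1}\int_0^tU(X_s)\circ dX_s$ are constrained from both sides by dissipation. The thermodynamic uncertainty relation (TUR) bounds them from below [1]. Inverse relations (iTURs), first found for jump processes [2], bound them from above and so supply error bars. For diffusions, Vo, Dechant and Saito [3] proved an iTUR in terms of the total entropy production rate $\Sigma$ and the spectral gap $\lambda$. Bebon and Godec [4], building on work with Rohde [5], replaced $\Sigma$ by the rate $\Sigma^U$ within the support of $U$ and obtained corresponding tail bounds.

These local bounds charge a short trajectory the same factor $\Sigma^U/\lambda$ as an infinitely long one. The bound of Ref. [3] carries an extra factor that vanishes as $t\to0$, provided the dissipation density is bounded everywhere. Appendix E of Ref. [4] conjectures that this factor can be inserted in the local iTUR.

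Behind the conjecture lies a physical question. How quickly can dissipation enhance the fluctuations of a current, and does the answer depend on dissipation that the observer cannot see? Taylor dispersion [6] gives a relative enhancement $\Sigma^Ut/2$ at short times. The forward-backward martingale decomposition [7] gives an upper bound of order $(\Sigma^Ut)^{1/2}$.

Here we show that neither exponent describes the worst case. For the class of systems specified below, define the excess $\mathcal E_t$ by $\mathrm{Var}_\mu(\overline J_t)=2(\langle Q\rangle_\mu+\mathcal E_t)/t$, where $Q=U\cdot DU$, and let $q=\|Q\|_\infty$. Up to universal constants, its worst-case value is

$$\frac{\mathcal E_t}{q}\asymp\min\Big\{\frac{\Sigma^U}{\lambda},\ \ (\Sigma^Ut)^{2/3}+\Sigma^Ut,\ \ (\Sigma^Ut)^{3/4}(\Sigma t)^{1/4}\Big\}.\tag{1}$$

At long times the worst case is therefore local, whereas at short times it depends on hidden dissipation. We also prove the conjecture, find the exact optimal time factor of the local iTUR, and remove the spectral gap from the concentration inequality of Ref. [4].

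*Setup.—* Let $dX_t=b(X_t)dt+\sqrt{2D}\,dB_t$ on a finite product of lines and circles, for instance $\mathbb R^d$ or a periodic box. The matrix $D$ is constant and positive definite. The drift $b$ is smooth, with bounded derivatives of every order $\ge1$. We assume an invariant probability $d\mu=p_sdx$ that obeys the Poincaré inequality $\lambda\,\mathrm{Var}_\mu f\le\langle\nabla f\cdot D\nabla f\rangle_\mu$ with best constant $\lambda>0$. The observable $U$ is smooth and compactly supported.

The local mean velocity is $v=b-D\nabla\ln p_s$, and the dissipation density is $v\cdot D^{-1}v$. Its mean $\Sigma$ is assumed finite, while its supremum $\Sigma_\infty$ may be infinite. Multiplying the density by the indicator of $\{U\ne0\}$ gives the observed mean $\Sigma^U$ and supremum $\Sigma_\infty^U$. A *system* is any dynamics and observable with these properties.

Put $W=v\cdot U$ and $j=\langle W\rangle_\mu=\mathbb E^\mu[\overline J_t]$. The Cauchy-Schwarz inequality gives [4]

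$$V\equiv\mathrm{Var}_\mu(W)\le\Delta\equiv\min\{\Sigma^U_\infty\langle Q\rangle_\mu,\ \Sigma^Uq\}-j^2 .\tag{2}$$

In this notation the iTUR of Ref. [4] reads $\mathcal E_t\le\Delta/\lambda$.

*Optimal finite-time iTUR.—* For every system and every $t>0$,

$$\mathcal E_t\le g_*(\lambda t)\frac{\Delta}{\lambda},\qquad \frac{x}{g_*(x)}\equiv\inf_{\mathrm{Re}\,\zeta=x}\mathrm{Re}\,\frac{\zeta^2}{\zeta-1+e^{-\zeta}}.\tag{3}$$

*For no values of $\lambda$ and $t$ can the factor $g_*$ be lowered*, even for shear flows on a two-dimensional torus. It satisfies $1/2<g_*<1$ and (App. B)

$$\lim_{x\to0}g_*(x)=\frac12,\qquad g_*(x)=\frac{x}{x+1-e^{-x}}\quad\text{for }x\ge1.28 .\tag{4}$$

The local iTUR thus improves strictly at every finite time. This includes the driven Ornstein-Uhlenbeck process, for which $\Sigma_\infty=\infty$ and the factor of Ref. [3] equals one. However, a factor depending only on $\lambda t$ can never gain more than two.

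*The conjectured refinement.—* If $\Sigma_\infty<\infty$, put $\bar\lambda=\sqrt{\lambda(\lambda+\Sigma_\infty)}$. Then, for all $t>0$,

$$\mathcal E_t\le\Big[1-\frac{2}{\lambda t+\bar\lambda t\coth(\bar\lambda t/2)}\Big]\frac\Delta\lambda .\tag{5}$$

The bracket is strictly smaller than the factor $g(\bar\lambda t)$ of Ref. [3], so Eq. (5) proves the conjecture.

It is natural to try to localize the bound completely, by using $\Sigma^U_\infty$ in $\bar\lambda$. This is false. There are planar systems with $\lambda t\to0$ and $\Sigma^U_\infty t\to0$ for which $\lambda\mathcal E_t/\Delta\to1/2$.

The mechanism is a resonance. A particle diffuses in a thin periodic channel, and the observer sees all of it except one lane. That lane carries a fast flow, which takes the particle once around the channel during the observation time. In units $t=D=1$, let $U$ be modulated along the channel with small wave number $\kappa$, and let $w$ be the observed velocity. The correlations that suppress the variance nearly cancel over a full turn, leaving a loss of order $\kappa^4$. Their interference with the observed flow survives and gives a gain of order $w\kappa$. The best choice $\kappa^3\sim w$ yields $\mathcal E_t\sim w^{4/3}\sim(\Sigma^U)^{2/3}$.

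*Gap-free iTURs.—* For every system and every $t>0$,

$$\mathcal E_t\le\tfrac14\langle Q\rangle_\mu^{1/3}(3\Delta t)^{2/3}+5\Delta t,\tag{6}$$

$$\mathcal E_t\le28\,t\,\Delta^{3/4}(q\Sigma)^{1/4}.\tag{7}$$

Both the exponent and the constant of the first term in Eq. (6) are optimal. Taking the supremum over systems of all dimensions,

$$\sup_{\Sigma^Ut\le\sigma}\ \frac{\mathcal E_t}{q}=\frac{1+o(1)}4\,(3\sigma)^{2/3}\qquad(\sigma\to0).\tag{8}$$

Together, the bounds determine the worst case for all parameter values. Fix $t,\lambda_0>0$ and $0<\sigma_1\le\sigma_2$, and set

$$\mathcal M=\min\{\sigma_1/\lambda_0,\ (\sigma_1t)^{2/3}+\sigma_1t,\ t\sigma_1^{3/4}\sigma_2^{1/4}\}.$$

There is a universal constant $c>0$ such that

$$c\,\mathcal M\le\sup\{\mathcal E_t:\ q\le1,\ \lambda\ge\lambda_0,\ \Sigma^U\le\sigma_1,\ \Sigma\le\sigma_2\}\le28\,\mathcal M.\tag{9}$$

The lower bound needs only $d\le3$. This is the precise form of Eq. (1).

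When $\mathcal E_t>0$, Eq. (7) also bounds the total dissipation from below:

$$\Sigma\ \ge\ \Sigma^U\Big(\frac{\mathcal E_t}{28\,q\,\Sigma^Ut}\Big)^4.\tag{10}$$

For the diluted rings of Sec. S1 D, this recovers $\Sigma$ up to a constant factor. It does so although $\Sigma^U/\Sigma$ is arbitrarily small and $j=0$, so that the TUR for this current is empty. See Ref. [8] for another approach to hidden dissipation through current fluctuations.

*Gap-free concentration inequality.—* Let $\widehat J_{n,t}$ be the mean of $n$ independent copies of $\overline J_t$. Each starts from a law $\nu$ with $N_\nu=\|d\nu/d\mu\|_{L^2(\mu)}<\infty$. With $h(u)=1+u-\sqrt{1+2u}$, for every system and all $n\ge1$, $t>0$, $a\ge0$,

$$\mathbb P^\nu\big(\pm(\widehat J_{n,t}-j)\ge a\big)\le N_\nu^n\exp\Big[-\frac{nt\,\mathcal C_t}{\mathcal D_t^2}\,h\Big(\frac{\mathcal D_ta}{\mathcal C_t}\Big)\Big],\tag{11}$$

$$\mathcal C_t=2q\big[1+7(\Sigma^Ut)^{2/3}+12\,\Sigma^Ut\big],\qquad\mathcal D_t=8t\sqrt{q\Sigma^U_\infty}.$$

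The case $\mathcal D_t=0$ is understood as a limit. Equation (11) has the form of the inequality of Ref. [4], whose constants are $2q(1+\Sigma^U/\lambda)$ and $2\sqrt{q\Sigma_\infty^U}/\lambda$. Their confidence radius and minimal sample size therefore hold with $\mathcal C_t$ and $\mathcal D_t$, and then require no knowledge of the relaxation time. Among variance proxies depending only on $q$ and an upper bound on $\Sigma^Ut$, the correction $\mathcal C_t/2q-1$ is optimal up to a universal factor.

*Conclusion.—* The observed dissipation and the gap fix how large current fluctuations can eventually become. Hidden dissipation helps to decide how early this can happen. It limits the gain from a universal time factor to two, and it changes the short-time exponent from 1 to 2/3. The function $g_*$ and the constant in Eq. (8) are exact. The other numerical constants are not optimized, and the exact value of the supremum in Eq. (9) remains open.

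### References

[1] A. C. Barato and U. Seifert, Phys. Rev. Lett. **114**, 158101 (2015); T. R. Gingrich, J. M. Horowitz, N. Perunov and J. L. England, Phys. Rev. Lett. **116**, 120601 (2016).

[2] G. Bakewell-Smith, F. Girotti, M. Guţă and J. P. Garrahan, Phys. Rev. Lett. **131**, 197101 (2023).

[3] V. T. Vo, A. Dechant and K. Saito, arXiv:2503.14204.

[4] R. Bebon and A. Godec, arXiv:2609.04162.

[5] R. Bebon, A. Godec and A. Rohde, arXiv:2609.01581.

[6] G. I. Taylor, Proc. R. Soc. Lond. A **219**, 186 (1953).

[7] T. J. Lyons and W. Zheng, Astérisque **157–158**, 249 (1988).

[8] A. Roman, arXiv:2609.12598.

[9] C. Dieball and A. Godec, Phys. Rev. Lett. **129**, 140601 (2022).

[10] A. Dechant, J. Garnier-Brun and S.-i. Sasa, Phys. Rev. Lett. **131**, 167101 (2023); A. Dechant, arXiv:2306.00417.

[11] B. Sz.-Nagy, C. Foias, H. Bercovici and L. Kérchy, *Harmonic Analysis of Operators on Hilbert Space*, 2nd ed. (Springer, 2010), Sec. I.8.

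[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Sec. 2.4.

## End Matter

*Appendix A: Variance identities.—* Replacing $(b,D)$ by $(tb,tD)$ maps $[0,t]$ to $[0,1]$ and preserves $\mu$. It multiplies $\lambda$, $Q$, $W$, the excess and all dissipation rates by $t$. **We therefore take $t=1$ in all proofs**, and write $E=2\mathcal E_1$ and $\int=\int_0^1ds$.

We use the metric $D^{-1}$, so that formulas read as if $D=1$. Brackets and norms refer to $L^2(\mu)$, whence $\|U\|^2=\langle Q\rangle$ and $\|v\|^2=\Sigma$. Put $\bar W=W-j$ and $G=-p_s^{-1}\nabla\cdot(p_sDU)$, so that $\langle G,f\rangle=\langle U,\nabla f\rangle$.

Let $\mathcal L$ be the generator. By our assumptions, $P_s=e^{s\mathcal L}$ and its Feynman-Kac tilts preserve $C_b^\infty$, with bounds uniform in $s\le1$. The Poincaré inequality gives $\mu$ finite second moments, so $b$ and $v$ both lie in $L^2(\mu)$. Integration by parts with a cutoff then gives, for $f,f'\in C_b^\infty$,

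$$\langle f',\mathcal Lf\rangle=-\langle\nabla f',\nabla f\rangle+\langle f',v\cdot\nabla f\rangle,\qquad\langle v\cdot\nabla f\rangle=0.\tag{A1}$$

The first identity extends to $f'$ in the form closure $H^1(\mu)$ of $C_b^\infty$. We denote by $S\ge0$ the self-adjoint operator of the Dirichlet form $\|\nabla f\|^2$.

Define $\chi_s=\int_0^sP_r(\bar W-G)dr$ and $K=\int\|\nabla\chi_s\|^2$. Then $\chi_0=0$ and

$$\partial_s\chi=\mathcal L\chi+\bar W-G,\qquad\tfrac12\partial_s\|\chi\|^2=\langle\chi,\bar W\rangle-\langle\nabla\chi,U\rangle-\|\nabla\chi\|^2.\tag{A2}$$

Since $U\circ dX=(W-G)ds+\sqrt2\,U\cdot dB$, Itô's formula for $\chi_{1-s}(X_s)$ gives

$$\overline J_1-j=\chi_1(X_0)+\sqrt2\int_0^1(U+\nabla\chi_{1-s})(X_s)\cdot dB_s .$$

Hence $E=\|\chi_1\|^2+4\int\langle\nabla\chi,U\rangle+2K$. Using Eq. (A2) to eliminate either the first or the second term yields

$$E=\langle\bar W+G,\,F(-\mathcal L)(\bar W-G)\rangle,\tag{A3}$$

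$$E=4\int\langle\chi,\bar W\rangle-2K-\|\chi_1\|^2.\tag{A4}$$

Here $F(\zeta)=2\int(1-s)e^{-\zeta s}=2(\zeta-1+e^{-\zeta})/\zeta^2$ and $F(-\mathcal L)=2\int(1-s)P_s$. Equation (A3) is a form of the known variance formula [9].

Finally, let $\eta\in C^1([0,1];H^1(\mu))$ satisfy $\int\eta_s=0$, with $\eta$ or $v$ bounded. Testing the equation for $\chi$ against $\eta$ removes its time-independent source and leaves

$$\int\langle\chi,\partial_s\eta\rangle=\langle\chi_1,\eta_1\rangle+\int\langle\nabla\chi,\nabla\eta-\eta v\rangle.\tag{A5}$$

Equations (A4) and (A5) are a time-domain counterpart of the variational formulas in Refs. [3, 10].

*Appendix B: Properties of $g_*$.—* Let $\mathrm{Re}\,\zeta=x>0$, $p=1-e^{-\zeta}$ and $Z=1/p-1/\zeta$. Direct calculation gives

$$\frac2{F(\zeta)}=\zeta+\frac1Z,\qquad\mathrm{Re}\,Z=\frac12-\frac{x}{|\zeta|^2}+\frac{1-e^{-2x}}{2|p|^2}\ge\frac12 .$$

The inequality holds because $|p/\zeta|^2=|\int e^{-\zeta s}|^2\le(1-e^{-2x})/2x$. Thus $x/g_*=x+\inf\mathrm{Re}(1/Z)$. The infimum is positive, since $Z$ is bounded on the line. It is at most $1-e^{-x}$, as $\zeta=x+2\pi in$ with $n\to\infty$ shows. Hence $1/2<g_*<1$.

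Now let $x\to0$. For $|\zeta|\le1$ the function $Z$ is uniformly bounded, so $\mathrm{Re}(1/Z)$ exceeds a positive constant. For $|\zeta|\ge1$ we have $|Z|\le1+1/|p|$, and Cauchy-Schwarz gives

$$\frac{|Z|^2}{\mathrm{Re}\,Z}\le\frac2{1-2x}+\frac2{1-e^{-2x}}=\frac{1+O(x)}x .$$

This proves $g_*\to1/2$.

For the closed form, put $r_\pm=1/[2(1\mp e^{-x})]$. The point $1/p$ lies on the circle with center $r_++r_-$ and radius $r_+-r_-$. If $x\ge1+e^{-x}$, which holds for $x\ge1.28$, then $|r_--1/\zeta|\le r_-$. It follows that $|Z-r_+|\le r_+$, that is, $\mathrm{Re}(1/Z)\ge1-e^{-x}$. This proves Eq. (4).

## Supplemental Material

Section S1 constructs the examples behind the lower bounds. Sections S2–S5 prove the upper bounds. The conventions of App. A apply throughout.

### S1. Model systems

#### A. The hidden lane

One extra coordinate lets us choose the velocity seen by the observer independently of the velocity that transports the particle.

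Take a base system $(\mu_0,\mathcal L_0,U_0)$ with density $p_0$ and compactly supported velocity $v_0$. Let $u$ be any smooth, compactly supported vector field for which $W_0=u\cdot U_0$ has mean zero. Define

$$E_0=\langle W_0+G_0,\,F(-\mathcal L_0)(W_0-G_0)\rangle .$$

Choose smooth 1-periodic functions $\psi,\beta$ with disjoint supports, $0\le\psi\le1$, and means $\bar\psi>0$ and $\bar\beta=1$. Let $\Gamma$ be a periodic primitive of $1-\beta$. Add a coordinate $z\in\mathbb R/\varepsilon\mathbb Z$ with unit diffusion coefficient, and set

$$v=\Big(u+\beta\,(v_0-u),\ -\varepsilon\Gamma\,p_0^{-1}\nabla\cdot(p_0u)\Big),\qquad U=(\psi U_0,\,0),$$

where $\psi,\beta,\Gamma$ are evaluated at $z/\varepsilon$.

Then $\nabla\cdot(p_0v)=0$. The drift $\nabla\ln p_0+v$ therefore defines a system with invariant law $\mu_0\otimes$uniform, whose gap equals that of the base for small $\varepsilon$. It has $W=\psi W_0$, $G=\psi G_0$ and $Q=\psi^2Q_0$. On the support of $U$ we have $v=(u,O(\varepsilon))$, so $\Sigma^U\le\|u\|^2+O(\varepsilon^2)$. These error terms vanish if $\nabla\cdot(p_0u)=0$. We claim that

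$$\lim_{\varepsilon\to0}E=\bar\psi^2E_0.\tag{S1}$$

Let $f,f'$ be smooth, compactly supported functions on the base, and put $f_s=P_s(\psi f)$. Equation (A1) gives $2\int\|\nabla f_s\|^2\le\|f\|^2$. For a smooth periodic $\Theta$ of mean zero and $\phi\in L^2(\mu_0)$, integration by parts in $z$ gives

$$|\langle\Theta(z/\varepsilon)\phi,f_s\rangle|\le C_\Theta\,\varepsilon\|\phi\|\,\|\nabla f_s\|.$$

In particular, $\langle\psi f',f_s\rangle=\bar\psi\langle f',f_s\rangle+O(\varepsilon\|\nabla f_s\|)$.

Next let $\phi_r=e^{(s-r)\mathcal L_0^\dagger}f'$, where $\mathcal L_0^\dagger$ is the base generator with $v_0$ reversed. Then

$$\partial_r\langle\phi_r,f_r\rangle=\langle(1-\beta)(v_0-u)\cdot\nabla\phi_r,f_r\rangle=O(\varepsilon\|\nabla f_r\|).$$

Thus $\langle f',f_s\rangle=\bar\psi\langle f',e^{s\mathcal L_0}f\rangle+O(\varepsilon)$. Inserting both estimates in Eq. (A3) proves Eq. (S1).

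#### B. The resonant ring: optimality of $g_*$

Take a circle of length $2\pi/\kappa$ with uniform density and $D=1$, so that $\lambda=\kappa^2$. Let $v_0$ and $u=w$ be constant, and let $U_0=\cos\kappa x$. Then

$$W_0\mp G_0=\mathrm{Re}\big[(w\pm i\kappa)e^{i\kappa x}\big],\qquad-\mathcal L_0e^{i\kappa x}=\zeta e^{i\kappa x},\qquad\zeta=\lambda-i\kappa v_0 .$$

Consequently $E_0=\frac12\mathrm{Re}[(w+i\kappa)^2F(\zeta)]$. By App. B, $\mathrm{Re}\,F>0$. By analyticity, $\mathrm{Im}\,F\neq0$ except at isolated values of $v_0$. The choice $w=-\kappa\,\mathrm{Re}\,F/\mathrm{Im}\,F$ gives

$$E_0=\frac{w^2}{2\,\mathrm{Re}[1/F(\zeta)]}.$$

Adding the hidden lane produces a shear flow on a two-torus with $j=0$, $\Sigma_\infty^U=w^2$ and $\Delta\le w^2/2$. Let $\varepsilon\to0$, and then narrow the lane so that $\bar\psi\to1$. The ratio $\mathcal E_1/\Delta$ is asymptotically at least $1/\mathrm{Re}[2/F(\zeta)]$. Optimizing over $v_0$ shows that $g_*$ cannot be lowered.

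For $\zeta=\lambda+2\pi i$ and $\lambda\to0$, we have $\mathrm{Re}\,F\sim\lambda/\pi^2$ and $\mathrm{Im}\,F\to-1/\pi$. Then $\Sigma_\infty^U\sim\lambda^3/\pi^2\to0$, while $\lambda\mathcal E_1/\Delta\to1/2$. This disproves the fully localized version of Eq. (5), and also that of the conjectured bound.

#### C. Ornstein-Uhlenbeck processes: the constant in Eq. (8)

Split $\mathbb R^{2N}$ into $N$ planes. Let the antisymmetric matrix $A$ generate rotation with frequency $2\pi n$ in the $n$th plane, so that $e^A=1$. Let the component of $\gamma\in\mathbb R^{2N}$ in each plane be a unit vector. Then

$$c_N\equiv|A^{-1}\gamma|^2=\sum_{n\le N}(2\pi n)^{-2}\longrightarrow\frac1{24}.$$

In this subsection we display the diffusion matrix explicitly. For $\tau,\delta>0$, take $\mu_0$ standard Gaussian and

$$D_0=\tau^2\gamma\gamma^\top+\delta\mathbb 1,\quad v_0=A^\top x,\quad U_0=\frac{\gamma}{N\tau},\quad u=(\xi\cdot x)D_0U_0,\quad\xi=\tau^3A^{-1}\gamma .$$

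The operator $-\mathcal L_0$ acts on coefficient vectors of linear functions as $D_0-A$. Both $W_0=Q_0\,\xi\cdot x$ and $G_0=(D_0U_0)\cdot x$ are linear. As $\delta\to0$, the constant $Q_0$ tends to 1, the mean of $u\cdot D_0^{-1}u$ tends to $|\xi|^2=c_N\tau^6$, and

$$E_0\to(\xi+\tau\gamma)\cdot F(H)(\xi-\tau\gamma),\qquad H=\tau^2\gamma\gamma^\top-A .$$

We expand this limit for small $\tau$ at fixed $N$. Since $F(H)=-2A^{-1}+O(\tau^2)$, the mixed terms sum to $4c_N\tau^4+O(\tau^6)$, and $\xi\cdot F(H)\xi=O(\tau^6)$.

For the remaining term put $y_s=\int_0^se^{-Hr}\gamma\,dr$. Differentiating $|y_s|^2$ gives

$$\gamma\cdot F(H)\gamma=|y_1|^2+2\tau^2\int(\gamma\cdot y_s)^2 .$$

Here $y_1=O(\tau^2)$ and $\gamma\cdot y_s=\sum_{n\le N}\sin(2\pi ns)/(2\pi n)+O(\tau^2)$. Therefore $\tau^2\gamma\cdot F(H)\gamma=c_N\tau^4+O(\tau^6)$, and the limit of $E_0$ is $3c_N\tau^4+O(\tau^6)$.

To obtain compact supports at fixed $\delta$, multiply $v_0$, $U_0$ and $u$ by a smooth radial cutoff $0\le\theta\le1$. The field $\theta v_0$ still preserves $\mu_0$, because $v_0$ is tangent to spheres. The function $W_0$ stays odd, and so has mean zero. As the cutoff radius grows, $W_0$ and $G_0$ converge in $L^2(\mu_0)$. The semigroups are contractions, and they converge on linear functions by Duhamel's formula because $\|(1-\theta)v_0\|\to0$. Hence $E_0$ converges.

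Now add a narrow hidden lane. We obtain systems with $q$ and $\langle Q\rangle$ arbitrarily close to 1 for which, up to arbitrarily small errors,

$$\Sigma^U\le c_N\tau^6,\qquad\mathcal E_1=\tfrac32c_N^{1/3}(c_N\tau^6)^{2/3}\,[1+O(\tau^2)].$$

Since $\frac32\,24^{-1/3}=3^{2/3}/4$, letting $\tau\to0$ and then $N\to\infty$ proves the lower bound in Eq. (8).

#### D. Taylor shear and diluted rings: the lower bound in Eq. (9)

On a two-torus with uniform density and $D=1$, take $v=\sqrt{2\sigma_1}\cos(\sqrt{\lambda_0}\,y)\,e_x$ and $U=e_x$, with both periods $2\pi/\sqrt{\lambda_0}$. Then $\lambda=\lambda_0$, $Q\equiv1$, $G=0$ and $\Sigma=\Sigma^U=\sigma_1$. Equation (A3) gives

$$\mathcal E_1=\tfrac12\sigma_1F(\lambda_0)\ge e^{-1}\sigma_1\min\{1,1/\lambda_0\}.\tag{S2}$$

Let $\Lambda\ge2$ be a large universal constant, fixed below. If $\mathcal M\le\Lambda\sigma_1$, Eq. (S2) suffices. Otherwise put $\kappa^2=\sigma_1/\mathcal M<1/\Lambda$. The three entries of $\mathcal M$ then give

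$$\lambda_0\le\kappa^2,\qquad\sigma_1\le8\kappa^6,\qquad\sigma_2\ge\sigma_1\kappa^{-8}.\tag{S3}$$

We activate the resonant ring on only a fraction of the probability. Take $x$ uniform on a circle of length $2\pi/\kappa$, and $y\in\mathbb R$ with density $(\kappa/2)\,\mathrm{sech}^2\kappa y$. The reversible generator $\mathcal L_y=\partial_y^2-2\kappa\tanh(\kappa y)\partial_y$ satisfies $\mathcal L_y\sinh\kappa y=-\kappa^2\sinh\kappa y$. The ground-state substitution on each half-line gives $\|\partial_yf\|^2\ge\kappa^2\|f-f(0)\|^2$. The base therefore has gap $\kappa^2$.

Fix nonzero smooth bumps $\phi,\tilde\phi$ with values in $[0,1]$, supported in $(-1,1)$ and $(-2,2)$ respectively, with $\tilde\phi=1$ on $[-1,1]$. Evaluate them at $\kappa y-r$, where $r\ge0$, and put $m=e^{-2r}$. Then $\|\phi\|^2\ge cm$, and the support of $\tilde\phi$ has probability at most $Cm$. Here and below $c,C$ are universal constants. Set

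$$v_0=-\frac{2\pi}\kappa\tilde\phi\,e_x,\qquad U_0=\phi\cos(\kappa x)\,e_x,\qquad u=w\tilde\phi\,e_x,\qquad w=\Lambda\kappa^3\le\kappa .$$

The function $f=\phi e^{i\kappa x}$ satisfies

$$\|(\mathcal L_0+2\pi i)f\|=\|\mathcal L_y\phi-\kappa^2\phi\|\le C\kappa^2\sqrt m .$$

By Duhamel's formula and $F(2\pi i)=-i/\pi$, it follows that $\|F(-\mathcal L_0)f+if/\pi\|\le C\kappa^2\sqrt m$. Since $W_0\mp G_0=\mathrm{Re}[(w\pm i\kappa)f]$, we obtain

$$E_0\ge\frac{w\kappa}\pi\|\phi\|^2-Cm\kappa^2(w^2+\kappa^2)\ge m\kappa^4$$

once $\Lambda$ is large enough.

Add a hidden lane with fixed profiles $\psi,\beta$ and small $\varepsilon$. The resulting three-dimensional system has $q\le1$, $\lambda=\kappa^2$ and

$$\Sigma^U\le C\Lambda^2m\kappa^6,\qquad\Sigma\le Cm\kappa^{-2},\qquad\mathcal E_1\ge cm\kappa^4 .$$

Choose $m=c_1\sigma_1\kappa^{-6}$ with a small universal $c_1$. By Eq. (S3), $m\le1$, $\Sigma^U\le\sigma_1$ and $\Sigma\le\sigma_2$. Finally $\mathcal E_1\ge cc_1\sigma_1\kappa^{-2}=cc_1\mathcal M$, as required.

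### S2. Proof of the optimal finite-time iTUR

We use Sz.-Nagy's dilation theorem [11]. It states that every strongly continuous contraction semigroup on a Hilbert space is the compression of a strongly continuous unitary group on a larger space. By Eq. (A1) and the Poincaré inequality, it applies to $e^{\lambda s}P_s$ on functions of mean zero.

Let $M=\inf_{\mathrm{Re}\,\zeta=\lambda}\mathrm{Re}[1/F(\zeta)]=\lambda/[2g_*(\lambda)]$. On this line,

$$|1-2MF|^2=1-4M|F|^2\big(\mathrm{Re}[1/F]-M\big)\le1 .$$

The spectral theorem for the unitary group therefore gives $\|1-2MF(-\mathcal L)\|\le1$ on functions of mean zero. Equivalently, for real $f$ of mean zero,

$$\langle f,F(-\mathcal L)f\rangle\ge M\|F(-\mathcal L)f\|^2 .$$

Take $f=\bar W-G$ and $\phi=F(-\mathcal L)f$. Since $\bar W+G=2\bar W-f$, Eq. (A3) yields

$$E\le2\langle\bar W,\phi\rangle-M\|\phi\|^2\le V/M .$$

Together with $V\le\Delta$, this proves Eq. (3).

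### S3. Proof of the conjectured refinement

For $\ell\ge\lambda$ define

$$m=\sqrt{\ell(\ell+\Sigma_\infty)},\qquad y=\frac1{\ell+m\coth(m/2)},\qquad e_\ell(s)=y\,\frac{\sinh m(s-\frac12)}{\sinh(m/2)} .$$

By spectral calculus on functions of mean zero, set $\eta_s=e_S(s)\bar W$ and $\phi_s=S^{-1}(\bar W-\partial_s\eta_s)$. Since $|e_\ell|,|e_\ell'|\le1$ and $\bar W\in H^1(\mu)$, Eq. (A5) applies and gives

$$\int\langle\chi,\bar W\rangle=\langle\chi_1,\eta_1\rangle+\int\langle\nabla\chi,\nabla\phi+\nabla\eta-\eta v\rangle .$$

Completing the squares in Eq. (A4), we find

$$E\le4\|\eta_1\|^2+2\int\|\nabla\phi+\nabla\eta-\eta v\|^2 .$$

About $s=1/2$, the function $\phi$ is even and $\eta$ is odd, so their mixed terms integrate to zero. Moreover, $\langle\nabla\eta,\eta v\rangle=0$ and $\|\eta v\|^2\le\Sigma_\infty\|\eta\|^2$. Thus $E$ is at most the integral, against the spectral measure of $\bar W$, of

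$$4y^2+\frac2\ell\int\big[(1-e_\ell')^2+m^2e_\ell^2\big]=4y^2+\frac2\ell\Big[1-4y+2my^2\coth\frac m2\Big]=\frac{2(1-2y)}\ell .$$

It remains to show that this is largest at $\ell=\lambda$. The partial fraction expansion of $\coth$ gives

$$\frac{\ell}{1-2y}=\ell+\frac2{1+T},\qquad T=\sum_{n\ge1}\frac{4(\ell+\Sigma_\infty)}{m^2+4\pi^2n^2},$$

$$\frac{dT}{d\ell}=\sum_{n\ge1}\frac{4[4\pi^2n^2-(\ell+\Sigma_\infty)^2]}{(m^2+4\pi^2n^2)^2}\le\frac16 .$$

Hence $\ell/(1-2y)$ is increasing, and Eq. (5) follows.

For the comparison with Ref. [3], write $x=\bar\lambda t$. Since $\lambda\le\bar\lambda$, the bracket in Eq. (5) is at most

$$1-\frac{1-e^{-x}}x=\frac2{\pi x}\int_0^\infty\frac{1-\cos zx}{z^2(1+z^2)}\,dz .$$

The function $g(x)$ of Ref. [3] is this integral with $1+z^2$ replaced by $2z$ for $z>1$. It is therefore strictly larger.

### S4. Proof of the gap-free iTURs

We may assume $E>0$, and hence $V>0$ by Eq. (A4). We repeatedly use that $x^2\le ax+a'^2$ implies $x\le a+a'$ for nonnegative numbers.

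#### A. Observed dissipation only

Introduce the moments $m_0=2\int\chi_s$ and $m_1=\int(12s-6)\chi_s$. Integrating Eq. (A2) against $1$ and $12s-6$ gives

$$\chi_1=\tfrac12\mathcal Lm_0+\bar W-G,\qquad\mathcal Lm_1=6(\chi_1-m_0).$$

By Eq. (A1), $\langle m_1,\mathcal Lm_0\rangle+\langle m_0,\mathcal Lm_1\rangle=-2\langle\nabla m_0,\nabla m_1\rangle$. Substituting gives an identity in which the velocity enters only through $\bar W$:

$$3\|m_0\|^2=3\langle m_0,\chi_1\rangle+\langle m_1,\chi_1-\bar W\rangle+\langle\nabla m_0,\nabla m_1\rangle+\langle\nabla m_1,U\rangle.\tag{S4}$$

Write $\alpha=\|m_0\|$, $R=(\langle Q\rangle K)^{1/4}$ and $Y=\max_{s\le1}\|\chi_s\|$. We need three estimates.

- Bessel's inequality in $s$ gives $\|\nabla m_0\|^2/4+\|\nabla m_1\|^2/12\le K$. The last two terms of Eq. (S4) thus sum to at most $2\sqrt3\,(K+R^2)$.
- Equation (A2) gives $Y^2\le2\sqrt V\,Y+2R^2$. Hence $\|m_1\|\le3Y\le3(2\sqrt V+\sqrt2R)$.
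- Equation (A4) and $E>0$ give $K\le\alpha\sqrt V$.

With $c_0^2=2/\sqrt3$, Eq. (S4) now implies

$$\alpha^2\le\alpha\big(\|\chi_1\|+c_0^2\sqrt V\big)+c_0^2R^2+\big(2\sqrt V+\sqrt2R\big)\big(\|\chi_1\|+\sqrt V\big).$$

The last two terms sum to at most $(c_0R+\|\chi_1\|+\sqrt{2V})^2$. Therefore $\alpha\le c_0R+2\|\chi_1\|+3\sqrt V$. Inserting this in Eq. (A4), and maximizing over $\|\chi_1\|$ and then over $K$, gives

$$E\le2c_0\sqrt V\,(\langle Q\rangle K)^{1/4}-2K+10V\le\tfrac12\langle Q\rangle^{1/3}(3V)^{2/3}+10V .$$

This proves Eq. (6), and with it the upper bound in Eq. (8).

#### B. Observed and total dissipation

Normalize $q=1$, so that $V\le\Sigma$. Put

$$\Xi=V^{3/4}\Sigma^{1/4}\ge V,\qquad w=(V/\Sigma)^{3/8},\qquad z=\sqrt{K/\Xi}.$$

Split $\bar W=f_1+f_2$ with $f_1=\bar W\,\mathbb 1_{\{|\bar W|\le w\}}$. The choice of $w$ gives $w^2\Sigma=\Xi$ and $\langle|f_2|^{4/3}\rangle\le Vw^{-2/3}=\Xi$.

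For $f_1$ we use a bounded test function, which costs only the mean dissipation, as in Ref. [10]. Let $\omega=(1+S)^{-1}f_1$. The resolvent is Markovian, so $|\omega|\le w$ and $\|\omega v\|^2\le\Xi$. Spectral calculus gives $\|\omega\|\le\sqrt V$ and $\|\nabla\omega\|\le\sqrt V/2$. Equation (A5) with $\eta_s=(s-\frac12)\omega$ yields

$$4\int\langle\chi,f_1\rangle=2\langle\chi_1,\omega\rangle+\int\langle\nabla\chi,(4s+2)\nabla\omega-(4s-2)\omega v\rangle\le\|\chi_1\|^2+\Xi\,\big(1+\tfrac{13}4z\big).\tag{S5}$$

For $f_2$ we use a nonlinear energy. The convex function $\Phi(x)=(\sqrt{1+x^2}-1)^2$ satisfies

$$|\Phi'|\le2\sqrt\Phi,\qquad\Phi''=2\big[1-(1+x^2)^{-3/2}\big]\le6\sqrt\Phi .$$

Put $\rho_s=\sqrt{\Phi(\chi_s)}$. By Eqs. (A1) and (A2) and $|U|\le1$,

$$\partial_s\|\rho\|^2=\langle\Phi'(\chi),\bar W\rangle-\langle\Phi''(\chi),|\nabla\chi|^2+U\cdot\nabla\chi\rangle\le2\|\rho\|\big(\sqrt V+3\|\nabla\chi\|\big).$$

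Thus $\|\rho_s\|\le\vartheta\sqrt\Xi$ with $\vartheta=1+3z$. Since $|\chi|\le\rho+\sqrt{2\rho}$, Hölder's inequality gives

$$4\langle\chi_s,f_2\rangle\le4\|\rho_s\|\sqrt V+4\sqrt{2\|\rho_s\|}\;\Xi^{3/4}\le\Xi\,(4\vartheta+4\sqrt{2\vartheta})\le\Xi\,(5\vartheta+8).\tag{S6}$$

Combining Eqs. (A4), (S5) and (S6), we obtain

$$E/\Xi\le14+\tfrac{73}4z-2z^2<56 .$$

This proves Eq. (7). The upper bound in Eq. (9) follows from Eqs. (3), (6) and (7) together with $\Delta\le q\Sigma^U$.

### S5. Proof of the gap-free concentration inequality

Normalize $q=1$. Put $\bar w=\|\bar W\|_\infty\le2\sqrt{\Sigma^U_\infty}$, and let $k>0$ satisfy $4k\bar w<1$. The positive function

$$\Psi_s(x)=\mathbb E^x\exp\big[ks(\overline J_s-j)-k^2s\big]$$

solves the tilted equation [5]

$$\partial_s\Psi=\mathcal L\Psi+2kU\cdot\nabla\Psi+k(\bar W-G)\Psi-k^2(1-Q)\Psi,\qquad\Psi_0=1.$$

The idea is that the norm of $\Psi_s$ can grow only after $\Psi_s$ has turned away from the constants, and that turning has a cost. Write $\phi=\Psi/\|\Psi\|=m+\phi_\perp$, with $m=\langle\phi\rangle\in(0,1]$ and $y=\|\phi_\perp\|=\sqrt{1-m^2}$. Define $I_s=\|\nabla\phi\|^2+k^2\langle(1-Q)\phi^2\rangle\geq0$. Equation (A1) gives

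$$\partial_s\ln\|\Psi\|=-I+2km\langle\bar W,\phi_\perp\rangle+k\langle\bar W,\phi_\perp^2\rangle,\tag{S7}$$

$$\partial_sm=k\langle U,\nabla\phi\rangle-k^2\langle1-Q,\phi\rangle+k\langle\bar W,\phi_\perp\rangle-m\,\partial_s\ln\|\Psi\| .$$

Because $\langle Q\rangle+\langle1-Q\rangle=1$, Cauchy-Schwarz bounds the sum of the first two terms in the last line from below by $-k\sqrt I$. Using Eq. (S7) and $|1-2m^2|\le1$, we get

$$-\partial_sm\le k\sqrt I+k\sqrt V\,y+k\bar wy^2 .$$

Let $K'=\int I_s$ and $Y=\max_{s\le1}y$. Since $m=1$ at $s=0$, $1-m\ge y^2/2$ and $k\bar w<1/4$, integration gives

$$Y^2\le4k\sqrt{K'}+4k\sqrt V\,Y,\qquad\text{hence}\qquad Y\le4k\sqrt V+2(k^2K')^{1/4}.$$

Integrating Eq. (S7) and using both inequalities, we find

$$\begin{aligned}\ln\|\Psi_1\|&\le-K'+2k\sqrt V\,Y+k\bar wY^2\\&\le12k^2V+\Big[6k\sqrt V(k^2K')^{1/4}-\tfrac12K'\Big]+\Big[4k^2\bar w\sqrt{K'}-\tfrac12K'\Big]\\&\le k^2\big(12V+7V^{2/3}+8k^2\bar w^2\big).\end{aligned}$$

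The $\nu$-average of $\Psi_1$ is at most $N_\nu\|\Psi_1\|$. Since $V\le\Sigma^U$ and $8k^2\bar w^2\le2k\bar w$, it follows that

$$\mathbb E^\nu e^{k(\overline J_1-j)}\le N_\nu\exp\frac{\mathcal C_1k^2}{2(1-\mathcal D_1k)},\qquad0\le k<1/\mathcal D_1 .$$

Independence and the sub-gamma Chernoff bound [12] give Eq. (11) for the right tail. The substitution $U\to-U$ gives the left tail.

For optimality, suppose that an inequality of the form (11) holds for $\nu=\mu$ and all $n$, with constants $\mathcal C$ and $\mathcal D$. Take $a=a'/\sqrt n$, apply the central limit theorem, and let $a'\to\infty$. This gives

$$\mathcal C\ge\mathrm{Var}_\mu(\overline J_1)=2(\langle Q\rangle+\mathcal E_1).$$

Now let $\mathcal C$ be valid for all systems with given $q$ and $\Sigma^U\le\sigma$. The examples of Sec. S1 C have $\langle Q\rangle/q$ arbitrarily close to 1, so they force $\mathcal C/2q-1\ge c\sigma^{2/3}$ for small $\sigma$. The Taylor shear (S2) with $\lambda_0=1$ forces $\mathcal C/2q-1\ge\sigma/e$ for every $\sigma$. Together these give $\mathcal C/2q-1\ge c'(\sigma^{2/3}+\sigma)$ with a universal $c'>0$, which matches $\mathcal C_t$.
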